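# On a Single Exchange Argument for Spectral Model Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral model sharding gives each client a random subset of the terms in the singular value decomposition of a weight matrix. Korzhenkov and Louizos found the optimal inclusion probabilities for an unbiased estimator and for an average of independent estimators. We derive both of their theorems from one exchange argument. At an optimum, replacing a sampled term by an omitted one cannot help, so every sample consists of the terms that are largest after rescaling. The closed-form solutions are read off from this fact. The proof uses no Lagrange multipliers, no low-rank approximation theorem, and no construction of a sampler with prescribed marginals.

## 1 Introduction

Devices in a federated system are often too weak to train a full model. One remedy is to send each device only $n$ of the $N$ terms in the singular value decomposition (SVD) of a layer. The server must then decide how often to send each term and how to rescale it.

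Korzhenkov and Louizos [1] answered this question for the expected squared Frobenius error. Their first theorem treats a single unbiased estimator, and their second treats the average of $C$ independent estimators, which may be biased. Each proof passes from distributions over subsets to vectors of marginals and analyzes a system of optimality conditions case by case. The existence of a fixed-size sampler with the resulting marginals is taken from the sampling literature.

In this work, we prove both theorems by minimizing directly over distributions on subsets. This space is larger, but it is a simplex, so the only move to examine is a transfer of mass from one subset to another. Take two subsets that differ in one element. The transfer between them shows that an optimal random strategy is a top-$n$ strategy for the rescaled singular values, with randomness used only to break ties. Terms above the tie are always kept, terms below it are never kept, and the tie itself is the formula for the remaining probabilities.

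The theorems are stated in Section 3. The complete proof is Appendix A, which relies on no cited result.

## 2 Related Works

The unbiased problem has a long history. Inverse-probability weights are due to Horvitz and Thompson [2], and size-proportional probabilities capped at one are standard in survey sampling [3]. Fearnhead and Clifford [4] showed that they are optimal for resampling under squared error. ATOMO [5] obtained them for independently sampled atoms, including SVD terms, by solving an uncapped relaxation and fixing oversized probabilities recursively. Barnes et al. [6] treated more general divergences. They too use the probabilities of subsets as variables, but verify Lagrange conditions at an explicitly constructed candidate.

The shortest complete treatment of the fixed-size unbiased problem known to us is that of Barnes, Cameron and Howard [7]. They specify a threshold, realize the marginals by systematic sampling [8], and match a duality bound of Benzing et al. [9] using the Eckart–Young–Mirsky theorem [10]. This gives optimality among all unbiased matrices of rank at most $n$. The observation that each optimal sample is a truncation of one rescaled matrix appears in their work, where it is checked for the constructed sampler. We deduce it from minimality, before any formula is known.

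For the collective estimator, we know of no proof other than that of [1]. After its multipliers are eliminated, the problem for the marginals is, up to an affine change of variables, the one defining the box-norm. McDonald, Pontil and Stamos [11] solve that problem with a Lagrange multiplier. They also relate it to the $k$-support norm by a shift like the one that links our two cases.

Perturbing an optimal distribution by moving a little mass is itself a classical idea, familiar from optimal experimental design [12]. Our contribution is to apply it so that one exchange yields both theorems, including attainment of the optimum.

## 3 Method

### 3.1 Preliminaries

Write the SVD of the weight matrix as $W=\sum_{i=1}^N X_i$, where $X_i=\lambda_i u_iv_i^T$ and $\lambda_1\ge\dots\ge\lambda_N>0$. Throughout, $\|\cdot\|$ is the Frobenius norm, so the $X_i$ are pairwise orthogonal and $\|X_i\|=\lambda_i$.

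Fix $1\le n\le N$. A *sampling distribution* $p$ is the law of a random $n$-element subset $\mathcal I\subseteq\{1,\dots,N\}$. Let $z_i$ be the indicator of $i\in\mathcal I$. The *inclusion probabilities* $\pi_i=\mathbb E z_i$ sum to $n$. Given real *auxiliary multipliers* $\omega_i$, a client receives

$$
\hat W=\sum_{i=1}^N z_i\,\omega_i X_i. \tag{1}
$$

The *discrepancy* of an estimator is its expected squared distance from $W$. It is minimized over both $p$ and $\omega$.

### 3.2 Sampling Distribution

The next two statements are Theorems 3.1 and 3.2 of [1], with attainment and uniqueness made explicit.

#### 3.2.1 Unbiased Estimator

The first strategy requires $\mathbb E\hat W=W$.

**Theorem 3.1.** *The estimator (1) is unbiased exactly when $\omega_i\pi_i=1$ for all $i$, and then*

$$
\mathbb E\|W-\hat W\|^2=\sum_{i=1}^N\lambda_i^2\,(\pi_i^{-1}-1). \tag{2}
$$

*The minimum over unbiased estimators is attained. The optimal inclusion probabilities are unique, and for some $t\in\{0,\dots,n-1\}$ they are*

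$$
\pi_i=\begin{cases}1,& i\le t,\\[2pt] \dfrac{(n-t)\lambda_i}{\sum_{k=t+1}^N\lambda_k},& i>t.\end{cases} \tag{3}
$$

*Proof.* See Appendix A.2. ∎

#### 3.2.2 Collective Estimator

The second strategy allows bias and measures the error of the mean $\bar W$ of $C$ independent copies of $\hat W$.

**Theorem 3.2.** *For every $p$ and $\omega$,*

$$
\mathbb E\|W-\bar W\|^2=\sum_{i=1}^N\lambda_i^2+\sum_{i=1}^N\lambda_i^2\,\omega_i\pi_i\left(-2+\frac{\omega_i}{C}+\frac{\omega_i\pi_i(C-1)}{C}\right). \tag{4}
$$

*If $C>1$, the minimum is attained and the optimal inclusion probabilities are unique. For some integers $t,u$ with $0\le t<n\le t+u\le N$, the optimum is*

$$
\omega_i=\frac{C}{1+(C-1)\pi_i},\qquad
\pi_i=\begin{cases}1,& i\le t,\\[2pt] \dfrac{\left(n-t+\frac{u}{C-1}\right)\lambda_i}{\sum_{k=t+1}^{t+u}\lambda_k}-\dfrac1{C-1},& t<i\le t+u,\\[2pt] 0,& i>t+u.\end{cases} \tag{5}
$$

*If $C=1$, the minimum is attained at $\pi_i=\omega_i=\mathbb I(i\le n)$.*

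*Proof.* See Appendix A.3. ∎

When $\pi_i=0$, the value of $\omega_i$ has no effect on the estimator.

#### 3.2.3 Joint Distribution and Sampling

Apart from the immediate case $C=1$, both problems reduce to minimizing

$$
F_a=\sum_{i=1}^N\frac{\lambda_i^2}{\pi_i+a} \tag{6}
$$

over sampling distributions. Here $a=0$ for the unbiased estimator, with the convention $1/0=\infty$, and $a=1/(C-1)$ for the collective one. We call $y_i=\lambda_i/(\pi_i+a)$ the *score* of term $i$. For the optimal multipliers, it is proportional to the rescaled singular value $\omega_i\lambda_i$.

The exchange shows that an optimal distribution draws only sets of $n$ highest scores. For example, let $\lambda=(6,3,2,1)$ and $n=C=2$. Then $\pi=(1,\frac45,\frac15,0)$ and $y=(3,\frac53,\frac53,1)$, and the possible samples are $\{1,2\}$ and $\{1,3\}$.

The proof shows that an optimal distribution exists without constructing one. To draw samples in practice, any fixed-size scheme with the optimal marginals can be used [3, 8].

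## 4 Discussion

The table compares the steps of the three arguments.

| Step | Korzhenkov and Louizos [1] | Barnes, Cameron and Howard [7] | This work |
|---|---|---|---|
| Estimators covered | Both, separately | Unbiased | Both, by one lemma |
| Optimality | Two systems, each with $2N+2$ Lagrange multipliers | Shifted target and Eckart–Young–Mirsky | One exchange |
| Block structure | Case analysis of the multipliers | Cutoff defined in advance, then checked | Comparison with the $n$-th largest score |
| Attainment with exactly $n$ terms | Cited sampling schemes | Sampler constructed and verified | Automatic |

The savings have a common cause. A proof that starts from a formula for $\pi$ must show that its entries lie in $[0,1]$, sum to $n$, and come from a distribution on $n$-element sets. The marginals of a minimizing distribution have all three properties from the outset.

## 5 Conclusion

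We obtained both optimal sharding strategies from the fact that no single exchange improves an optimal distribution. Beyond a variance computation and a completed square, the proof needs only the existence of a minimum on a simplex and the derivative of $1/x$.

## A Optimal Sampling Distribution

We use only that the $X_i$ are pairwise orthogonal with norms $\lambda_i$. The proofs therefore hold for any finite orthogonal decomposition in an inner product space, which is the generality of the appendix of [1].

### A.1 Inclusion Probabilities

**Lemma A.1.** *For every $a\ge0$, the function $F_a$ attains a finite minimum over sampling distributions. All minimizers have the same inclusion probabilities. For some integers $t,u$ with $0\le t<n\le t+u\le N$, these are*

$$
\pi_i=\begin{cases}1,& i\le t,\\[2pt] \dfrac{(n-t+ua)\lambda_i}{\sum_{k=t+1}^{t+u}\lambda_k}-a,& t<i\le t+u,\\[2pt] 0,& i>t+u.\end{cases} \tag{7}
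$$

*Proof.* The sampling distributions form a compact simplex. On it, $F_a$ is continuous with values in $(0,\infty]$, and it is finite at the uniform distribution. So a minimizer exists. Let $p$ be any minimizer. Its scores $y_i=\lambda_i/(\pi_i+a)$ are finite and positive, and $\partial F_a/\partial\pi_i=-y_i^2$.

**Exchange.** Suppose $p(S)>0$, $j\in S$ and $i\notin S$. Move a small mass $\delta>0$ from $S$ to $(S\setminus\{j\})\cup\{i\}$. This raises $\pi_i$ by $\delta$, lowers $\pi_j$ by $\delta$, and fixes the other marginals. Hence $F_a$ changes by

$$
\delta\,(y_j^2-y_i^2)+O(\delta^2),
$$

and minimality gives $y_j\ge y_i$. Thus every set that $p$ can draw consists of $n$ indices with the highest scores.

**Formula.** Let $\tau$ be the $n$-th largest score, counted with multiplicity. An index scoring above $\tau$ is always drawn, and one scoring below $\tau$ is never drawn. Since $\lambda_i=y_i(\pi_i+a)$,

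$$
\begin{aligned}
y_i>\tau&\quad\Longrightarrow\quad \lambda_i/\tau-a>\pi_i=1,\\
y_i=\tau&\quad\Longrightarrow\quad \lambda_i/\tau-a=\pi_i\in[0,1],\\
y_i<\tau&\quad\Longrightarrow\quad \lambda_i/\tau-a<\pi_i=0.
\end{aligned} \tag{8}
$$

The $\lambda_i$ are non-increasing, so the three cases occupy consecutive blocks of indices. Let $t$ and $u$ be the sizes of the first two. The choice of $\tau$ gives $t<n\le t+u$. Summing the $\pi_i$ gives

$$
n=t+\frac1\tau\sum_{k=t+1}^{t+u}\lambda_k-ua.
$$

Substituting the resulting value of $1/\tau$ into (8) gives (7).

**Uniqueness.** By (8), $\pi_i$ is $\lambda_i/\tau-a$ clipped to $[0,1]$, which is non-increasing in $\tau$. The marginal vectors of any two minimizers are therefore comparable coordinatewise. Both sum to $n$, so they are equal. ∎

### A.2 Unbiased Estimator

*Proof of Theorem 3.1.* We have $\mathbb E\hat W=\sum_i\pi_i\omega_iX_i$, and the $X_i$ are linearly independent. So unbiasedness means $\pi_i\omega_i=1$ for all $i$. Such multipliers exist exactly when $F_0<\infty$. By orthogonality,

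$$
\mathbb E\|W-\hat W\|^2=\sum_i\lambda_i^2\operatorname{Var}(z_i/\pi_i)=\sum_i\lambda_i^2(\pi_i^{-1}-1)=F_0-\sum_i\lambda_i^2 .
$$

Apply Lemma A.1 with $a=0$. No $\pi_i$ vanishes, so $t+u=N$, and (7) is (3). ∎

### A.3 Collective Estimator

*Proof of Theorem 3.2.* The coefficient of $X_i$ in $\bar W$ is an average of $C$ independent copies of $z_i\omega_i$. By orthogonality and the bias–variance decomposition,

$$
\mathbb E\|W-\bar W\|^2=\sum_i\lambda_i^2\left[(1-\pi_i\omega_i)^2+\frac{\omega_i^2\pi_i(1-\pi_i)}{C}\right],
$$

which expands to (4). Put $\omega_i^*=C/(1+(C-1)\pi_i)$. The bracket equals

$$
1-2\pi_i\omega_i+\frac{\pi_i\omega_i^2}{\omega_i^*}
=(1-\pi_i\omega_i^*)+\frac{\pi_i}{\omega_i^*}(\omega_i-\omega_i^*)^2 .
$$

So $\omega_i^*$ is an optimal multiplier, and it is the only one when $\pi_i>0$. It remains to minimize $\sum_i\lambda_i^2(1-\pi_i\omega_i^*)$ over $p$.

**Case $C>1$.** With $a=1/(C-1)$, we have $\omega_i^*=(1+a)/(\pi_i+a)$, and hence $1-\pi_i\omega_i^*=a(\omega_i^*-1)$. The objective is therefore $a(1+a)F_a-a\sum_i\lambda_i^2$. Lemma A.1 applies, and (7) gives (5).

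**Case $C=1$.** Here $\omega_i^*=1$, and the objective is $\mathbb E\sum_{i\notin\mathcal I}\lambda_i^2\ge\sum_{i>n}\lambda_i^2$. Equality holds for $\mathcal I=\{1,\dots,n\}$, and the unused multipliers may be set to zero. ∎

**Remark A.2.** For the unbiased estimator, the appendix of [1] also allows multipliers $w_i(\mathcal I)$ that depend on the sample. These help in neither problem. For $\pi_i>0$, replace $w_i$ by the constant $\omega_i=\mathbb E[w_i\mid z_i=1]$. The mean of $z_iw_i$ is unchanged, and its variance drops by $\mathbb E[z_i(w_i-\omega_i)^2]\ge0$. So the bias is preserved and the discrepancy does not increase.

## B Additional Discussion

Nothing in this section is needed for the theorems. Let $\hat W$ be the optimal estimator of Theorem 3.1, or of Theorem 3.2 with $C>1$, and keep the notation of Lemma A.1.

**Optimization over marginals.** The appendix of [1] poses its problems over all $\pi'\in[0,1]^N$ with sum $n$. Our $\pi$ solves these as well. Convexity of $1/x$ and $\sum_i(\pi_i'-\pi_i)=0$ give

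$$
F_a(\pi')-F_a(\pi)\ \ge\ -\sum_i y_i^2(\pi_i'-\pi_i)\ =\ \sum_i(\tau^2-y_i^2)(\pi_i'-\pi_i),
$$

and every term of the last sum is nonnegative by (8).

**Arbitrary low-rank estimators.** The exchange also recovers the stronger conclusion of [7, 9], and their shifted-target argument extends to the collective problem. We use the Eckart–Young–Mirsky theorem [10]: keeping $n$ largest terms of an SVD gives a nearest matrix of rank at most $n$ in Frobenius norm.

Put $Y=\sum_i\omega_iX_i$. Its singular values are $(1+a)y_i$, so every realization of $\hat W$ is such a truncation of $Y$. Hence $\mathbb E\|Q-Y\|^2\ge\mathbb E\|\hat W-Y\|^2$ for every square-integrable random matrix $Q$ of rank at most $n$.

In the unbiased problem, $\mathbb EQ=W$ gives

$$
\mathbb E\|W-Q\|^2=\mathbb E\|Q-Y\|^2-\|W-Y\|^2 .
$$

In the collective problem, (5) gives $CW=Y+(C-1)\mathbb E\hat W$. The mean $\bar Q$ of $C$ independent copies of $Q$ therefore satisfies

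$$
\begin{aligned}
C\,\mathbb E\|W-\bar Q\|^2&=\mathbb E\|Q\|^2+(C-1)\|\mathbb EQ\|^2-2\langle\mathbb EQ,CW\rangle+C\|W\|^2\\
&=\mathbb E\|Q-Y\|^2+(C-1)\|\mathbb EQ-\mathbb E\hat W\|^2+\kappa,
\end{aligned}
$$

where $\kappa$ does not depend on $Q$. In both problems, $Q=\hat W$ minimizes every term of the final expression. Both strategies thus remain optimal when clients may receive arbitrary matrices of rank at most $n$.
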